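# How Deep Must Geometry-Aware Simplicial Message Passing Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Geometric Simplicial Weisfeiler–Lehman (GSWL) test of Wang and Rieck identifies an embedded complex of dimension $D$ after $D$ rounds, the time that coordinates need to travel from the vertices to the top simplices. We ask how many rounds are really required. For $D\ge2$, we show that the exact number is (i) $\min\{D,d-1\}$ for arbitrary complexes in $\mathbb R^d$, (ii) $\lceil D/2\rceil$ for triangulated domains, spheres, and odd-dimensional manifolds, and (iii) $\lfloor D/2\rfloor$ once the Euler Characteristic Transform (ECT) is known. On domains, the saving is due to coboundary messages: without them, the answer is $D$. The lower bounds come from explicit pairs of meshes, and they persist when every simplex receives its full congruence class as an input feature. For general manifolds of even dimension, we determine the number to within one round.

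## 1 Introduction

Color refinement describes what message passing can distinguish, and one round of refinement corresponds to one layer of a network [16, 22]. Bodnar et al. [2] carried this correspondence over to simplicial complexes. Wang and Rieck [21] added vertex coordinates. Their GSWL test is complete on embedded complexes of dimension $D$ after $D$ rounds, and networks of that depth compute sampled ECT values on finite families.

The number $D$ looks unavoidable. Coordinates rise by one dimension per round, so a top simplex cannot learn its position sooner unless its input features supply it. However, the test is judged by the colors of all simplices together. While coordinates move up, information about the top simplices moves down, and the two meet in the middle dimension. The completeness proof of [21] never uses this downward flow. This raises our question: *how many rounds does completeness need, and do coboundary messages reduce that number?*

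**Our contributions.** Table 1 gives the answer. The previous upper bound for every entry was $D$.

1. **Characterization:** We describe exactly what $L$ rounds see, and show that they locate the boundary of a manifold once $L\ge D/2$ (Section 3).
2. **Matching bounds:** We prove Table 1 for all input features that are invariant under Euclidean motions (Section 4). The main constructions are pairs of spheres, and pairs of triangulations of one convex polytope, that remain equivalent for as long as possible.
3. **The ECT:** In rows (a)–(c), the same depths are necessary and sufficient for computing the ECT. Adding $\lfloor D/2\rfloor$ rounds to the ECT gives a complete invariant of arbitrary complexes, and fewer rounds do not (Section 5).

**Table 1.** Rounds needed to separate all members of a class in $\mathbb R^d$, for $2\le D\le d$. The two values in row (e) coincide for odd $D$.

| | Class | GSWL | Boundary-only |
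|---|---|---|---|
| (a) | All complexes of dimension at most $D$ | $\min\{D,d-1\}$ | $D$ |
| (b) | Domains ($d=D$) | $\lceil D/2\rceil$ | $D$ |
| (c) | $D$-spheres, or closed $D$-manifolds without middle homology ($d>D$) | $\lceil D/2\rceil$ | $\lceil D/2\rceil$ |
| (d) | Triangulated convex $D$-polytopes | $\lfloor D/2\rfloor$ | $\lfloor D/2\rfloor$ |
| (e) | All $D$-manifolds, boundary allowed ($d>D$) | $\lceil D/2\rceil$ or $\lfloor D/2\rfloor+1$ | $D$ |

**Related work.** Round complexity has been studied for color refinement on graphs [13] and for graph networks with node identifiers [15]. Our upper bounds build on reconstruction from skeleta. Perles showed that about half of the skeleton determines a simplicial polytope (see [1]). Dancis [6] proved this for closed manifolds, and Dey [8] for triangulations of point sets. Hinman [12] gives recent extensions. The upper bounds in rows (c) and (d) follow quickly from [6, 8].

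The usual sharpness examples for these theorems are neighborly spheres, which share a large skeleton. That is not enough to defeat GSWL. For instance, all labelings of the cyclic 4-polytope with $n\ge7$ vertices have the same graph, but one round reads off the cyclic order by counting the triangles at each edge. We use a parity principle familiar from trades in design theory [11] and from Cai, Fürer and Immerman [3]. Related constructions for Eulerian posets and pseudomanifolds appear in [1, 12]. Our task is to realize the principle in embedded spheres and convex meshes of the smallest possible dimension. For spheres we use joins of paths, which Nevo, Santos and Wilson [17] used to construct many triangulations.

> Unlike a skeleton, the GSWL coloring also records the unlabeled surroundings of each simplex. This information halves the depth on domains. On spheres, we prove that it does not save a single round.

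## 2 Background

We recall the results on manifolds, GSWL, and the ECT that we use.

### 2.1 Simplicial complexes and manifolds

A *complex* is a finite geometric simplicial complex in $\mathbb R^d$. We identify a vertex with its coordinates and a simplex with its vertex set. The coordinate-preserving isomorphism of [21] then becomes equality. We write $|K|$ for the support of $K$ and $K_{\le L}$ for its $L$-skeleton. A *coface* of $\sigma$ is a simplex that contains $\sigma$ and has one more vertex.

Manifolds are combinatorial: all links are piecewise linear (PL) spheres or balls. A *domain* is a $D$-manifold with boundary in $\mathbb R^D$. A closed $n$-manifold is *without middle homology* if $n$ is odd or $H_{n/2}(\,\cdot\,;\mathbb F_2)=0$.

**Theorem 1** (Dancis [6]; see [12, Theorem 2.22]). *Two closed $n$-manifolds with the same $(\lfloor n/2\rfloor+1)$-skeleton are equal. If both are without middle homology, the $\lceil n/2\rceil$-skeleton suffices.*

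This statement concerns abstract complexes on a common vertex set, and is applied to each connected component.

### 2.2 The GSWL test

Fix a feature map $\Phi$ on simplices of positive dimension. GSWL starts from $c^{(0)}_{\{v\}}=(0,v)$ on vertices and $c^{(0)}_\sigma=(\dim\sigma,\Phi(\sigma))$ otherwise. It iterates

$$
c^{(\ell+1)}_\sigma=\mathrm{HASH}\Big(c^{(\ell)}_\sigma,\ \{\!\{c^{(\ell)}_\tau:\tau\in\partial\sigma\}\!\},\ \{\!\{c^{(\ell)}_\rho:\rho\in\mathrm{coface}(\sigma)\}\!\}\Big),
$$

where HASH is injective and $\partial\sigma$ is the set of codimension-one faces. We write $K\equiv_LK'$ if the multisets of round-$L$ colors agree. The *boundary-only* test omits the last argument. The relation $K\equiv_LK'$ implies equivalence at all earlier rounds, and also boundary-only equivalence.

We call $\Phi$ *intrinsic* if it takes equal values on congruent simplices. Examples are length, area, volume, and the congruence class itself. The minimal initialization of [21], in which $\Phi$ is constant, is also intrinsic.

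A depth-$L$ *network* encodes $c^{(0)}_\sigma$ as a vector and updates it $L$ times, using sums of boundary and coboundary messages. A *readout* is a function of the multiset of final states, tagged by dimension.

**Theorem 2** (Wang and Rieck [21]).

1. *If $L\ge\dim\sigma$, then $c^{(L)}_\sigma$ determines $\sigma$. Boundary messages suffice for this.*
2. *If $K\equiv_LK'$, every depth-$L$ network with any readout has equal outputs on $K$ and $K'$.*
3. *On each finite family, some depth-$L$ network built from multilayer perceptrons (MLPs) and sum pooling separates all pairs with $K\not\equiv_LK'$.*

### 2.3 The Euler characteristic transform

For $\nu\in S^{d-1}$ and $t\in\mathbb R$, let $\mathrm{ECT}(K)(\nu,t)=\chi(|K|\cap\{x:x\cdot\nu\le t\})$.

**Theorem 3** ([5, 10, 20]). *$\mathrm{ECT}(K)=\mathrm{ECT}(K')$ if and only if $|K|=|K'|$.*

## 3 What $L$ rounds of GSWL see

We separate the information that comes from vertex coordinates from the rest.

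**Definition 1** (Anonymous colors). The *anonymous colors* $s^{(\ell)}_\sigma$ are computed by the GSWL recursion, with the same $\Phi$, but with one common initial color for all vertices.

**Lemma 1** (Characterization). *For any $\Phi$, we have $K\equiv_LK'$ if and only if the following hold.*

1. *$K_{\le L}=K'_{\le L}$.*
2. *Every simplex of this skeleton has the same color $s^{(L)}$ in $K$ and in $K'$.*
3. *The multisets of all colors $s^{(L)}$ in $K$ and $K'$ agree.*

For constant $\Phi$, these conditions use coordinates only as names. We may then move the vertices of an equivalent pair, provided that both complexes stay embedded.

Lemma 1 gives us one tool for lower bounds and one for upper bounds.

**Corollary 1** (Symmetry). *Let $\Phi$ be intrinsic. Suppose that for each $\tau\in K_{\le L}\cup K'_{\le L}$ there is an isometry $g$ with $gK=K'$ and $g\tau=\tau$. Then $K\equiv_LK'$.*

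*In particular, suppose that isometries $g_1,\dots,g_m$, with $m\ge2$, all map $K$ to $K'$, and that each vertex of $K\cup K'$ is moved by at most one of them. Then $K\equiv_{m-2}K'$.*

**Lemma 2** (Boundary recovery). *Let $K,K'$ be $D$-manifolds and let $D/2\le L<D$. If $K\equiv_LK'$, then $\partial K$ and $\partial K'$ have the same $L$-skeleton.*

This is where the two flows meet. In round $L$, an $L$-simplex learns its coordinates from below. By then it has counted all simplices above it, so it knows whether its link has the Euler characteristic of a ball or of a sphere.

## 4 The depth of GSWL

From now on, $2\le D\le d$. We need Dey's argument [8] in a form that applies to arbitrary supports.

**Lemma 3** (After Dey). *Let $K,K'$ have the same $\lfloor D/2\rfloor$-skeleton.*

1. *If $\sigma\in K$ and $\sigma'\in K'$ lie in a common affine subspace of dimension at most $D$, and their relative interiors meet, then $\sigma=\sigma'$.*
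2. *If both complexes have dimension at most $D$ and $|K|=|K'|$, then $K=K'$.*

**Theorem 4** (Upper bound). *For any $\Phi$, the numbers of rounds in Table 1 separate all members of the respective class, where the larger value is taken in row (e). In row (d), the second complex may be arbitrary.*

Conversely, fewer rounds fail.

**Theorem 5** (Lower bound). *Let $\Phi$ be intrinsic. There are pairs $K\ne K'$ with $K\equiv_LK'$ of each of the following kinds.*

1. *Complexes of dimension at most $D$ in $\mathbb R^d$, with $L=\min\{D,d-1\}-1$.*
2. *Domains in $\mathbb R^D$, with $L=\lceil D/2\rceil-1$. These are also boundary-only equivalent after $D-1$ rounds.*
3. *$D$-spheres in $\mathbb R^{D+1}$ on $2D+4$ vertices, with $L=\lceil D/2\rceil-1$.*
4. *Triangulations of one convex polytope in $\mathbb R^D$, with $L=\lfloor D/2\rfloor-1$.*

*In the first three cases, $|K|\ne|K'|$.*

*Proof sketch.* For the spheres, take a join of three-edge paths, with two extra poles when $D$ is odd. This is a $(D+1)$-ball with $m=\lceil D/2\rceil+1$ join factors. Its facets form a grid with $2^m$ corners. Remove either the even or the odd corners. Both results are shellable balls, and reflecting any one factor exchanges them. Corollary 1 therefore applies to their boundaries. For the convex polytope, we place one bistellar flip in each orthant and choose its state by the parity of the orthant. Appendix A has the full proofs. ∎

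Theorems 4 and 5 together prove Table 1. The case $D=3$ of the sphere construction has a purely combinatorial reading: two different 3-spheres on the same ten vertices can have the same graph and the same number of tetrahedra around every edge.

Wang and Rieck observed experimentally that coboundary messages help with curvature prediction. Row (b) shows that they also matter for telling meshes apart. They reduce the depth from two to one for planar meshes, from three to two for tetrahedral meshes, and from four to two for meshes of domains in $\mathbb R^4$.

## 5 Connection to the Euler characteristic transform

The ECT records the support and forgets the triangulation. It therefore splits identification into two tasks, whose depths we can now state separately.

**Theorem 6** (Depth and the ECT). *Let $\Phi$ be intrinsic.*

1. *Fix a class in rows (a)–(c), and let $L^*$ be its GSWL entry in Table 1. For every finite family in the class and every finite grid of directions and thresholds, some depth-$L^*$ network, followed by sum pooling and an MLP, outputs the sampled ECT exactly. For $L<L^*$, there are two members of the class and one grid point for which no depth-$L$ network does so, whatever its readout.*
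2. *If $K,K'$ have dimension at most $D$ and equal ECTs, and $K\equiv_{\lfloor D/2\rfloor}K'$, then $K=K'$. This fails for every smaller number of rounds.*

The depth $D$ in the ECT theorem of [21] is thus optimal for arbitrary complexes when $d>D$. That depth is spent on finding the support, since telling apart the triangulations of a known support takes only half as long.

The lower bound also applies to simpler targets. For constant $\Phi$, the two domains in Theorem 5 can be given different volumes, as noted in the proof. Computing the volume of a domain then already requires $\lceil D/2\rceil$ layers, or $D$ layers without coboundary messages.

## 6 The role of the hypotheses

We examine the assumptions on features, on homology, and on the class of competing complexes.

### 6.1 Geometric information

Intrinsic features leave rows (a)–(d) unchanged, however rich they are. Features that depend on the frame can lower the depth.

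**Proposition 1.** *Consider all complexes of dimension at most $D$ in $\mathbb R^d$.*

1. *If $\Phi(\sigma)$ is the translation class of $\sigma$, exactly $\lceil D/2\rceil$ rounds are needed.*
2. *If $\Phi(\sigma)$ consists of the barycenter and volume of $\sigma$, exactly one round is needed.*

The second choice is the one used in the experiments of [21].

### 6.2 Middle homology can cost a round

**Proposition 2.** *Let $\Phi$ be constant. There are distinct tori $K\equiv_1K'$ in $\mathbb R^3$ and distinct closed 4-manifolds $K\equiv_2K'$ in $\mathbb R^9$. Hence row (e) takes its larger value for $D=2$, and for $D=4$ with $d\ge9$.*

Among closed surfaces in $\mathbb R^3$, spheres thus need one round and tori need two. The four-dimensional pair comes from the 16-vertex K3 surface.

### 6.3 Recognizing a manifold takes full depth

Row (c) compares manifolds with manifolds. Unlike in row (d), this restriction is essential.

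**Proposition 3.** *Let $\Phi$ be intrinsic. There are complexes $K\equiv_{D-1}K'$ of dimension $D$ in $\mathbb R^{D+1}$ such that $K$ is the boundary of a convex polytope and $K'$ is not a manifold.*

Separating spheres from each other therefore takes $\lceil D/2\rceil$ rounds, while checking that the input is a sphere takes $D$.

### 6.4 Limitations

For even $D$, we do not close the gap of one round in row (e) beyond the cases in Proposition 2. Theorem 6 uses an MLP after pooling, as the trained models of [21] do. We do not determine the depth that a purely additive readout needs on manifolds. All results concern exact colors and worst-case inputs.

## 7 Conclusion

For arbitrary complexes of positive codimension, GSWL needs all $D$ rounds. For domains, spheres, and odd-dimensional manifolds it needs exactly $\lceil D/2\rceil$, and on domains this saving requires coboundary messages. With the ECT available, $\lfloor D/2\rfloor$ rounds suffice for all complexes. The main remaining question is whether two distinct closed $2k$-manifolds can be equivalent after $k$ rounds when $k\ge3$.

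## References

[1] M. Bayer. Graphs, skeleta and reconstruction of polytopes. arXiv:1710.00118, 2017.

[2] C. Bodnar, F. Frasca, Y. G. Wang, N. Otter, G. Montúfar, P. Liò, M. Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. *ICML*, 2021.

[3] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[4] M. Casella, W. Kühnel. A triangulated K3 surface with the minimum number of vertices. *Topology* 40, 2001.

[5] J. Curry, S. Mukherjee, K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. *Trans. Amer. Math. Soc. Ser. B* 9, 2022.

[6] J. Dancis. Triangulated $n$-manifolds are determined by their $[n/2]+1$-skeletons. *Topology Appl.* 18, 1984.

[7] J. De Loera, J. Rambau, F. Santos. *Triangulations*. Springer, 2010.

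[8] T. K. Dey. On counting triangulations in $d$ dimensions. *Comput. Geom.* 3, 1993.

[9] B. Grünbaum. *Convex Polytopes*, second edition. Springer, 2003.

[10] R. Ghrist, R. Levanger, H. Mai. Persistent homology and Euler integral transforms. *J. Appl. Comput. Topol.* 2, 2018.

[11] J. Graver, W. Jurkat. The module structure of integral designs. *J. Combin. Theory Ser. A* 15, 1973.

[12] J. Hinman. Reconstructing polytopes and pseudomanifolds. arXiv:2505.13789, 2025.

[13] S. Kiefer, B. McKay. The iteration number of colour refinement. *ICALP*, 2020.

[14] S. Klee, I. Novik. Centrally symmetric manifolds with few vertices. *Adv. Math.* 229, 2012.

[15] A. Loukas. What graph neural networks cannot learn: Depth vs width. *ICLR*, 2020.

[16] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[17] E. Nevo, F. Santos, S. Wilson. Many triangulated odd-dimensional spheres. *Math. Ann.* 364, 2016.

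[18] C. Rourke, B. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[19] J. Spreer, W. Kühnel. Combinatorial properties of the K3 surface: Simplicial blowups and slicings. arXiv:0909.1453, 2009.

[20] K. Turner, S. Mukherjee, D. Boyer. Persistent homology transform for modeling shapes and surfaces. *Inf. Inference* 3, 2014.

[21] E. X. Wang, B. Rieck. Geometry-aware simplicial message passing. arXiv:2605.06061, 2026.

[22] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## Appendix A: Full proofs

We may take HASH to be the identity. Colors are then nested tuples, and each contains all earlier colors of its simplex. A message changes dimension by one, so induction on $\ell$ gives three facts.

- **(F1)** $s^{(\ell)}_\sigma$ is obtained from $c^{(\ell)}_\sigma$ by erasing the coordinates in the initial vertex colors.
- **(F2)** $c^{(\ell)}_\sigma=s^{(\ell)}_\sigma$ if $\ell<\dim\sigma$. The same holds for the boundary-only test.
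- **(F3)** $s^{(\ell)}_\sigma$ depends only on the $(\dim\sigma+\ell)$-skeleton.

### Proof of Lemma 1

If $K\equiv_LK'$, there is a bijection $K\to K'$ preserving $c^{(L)}$. It preserves dimension, and it preserves $s^{(L)}$ by (F1). By Theorem 2(1), it is the identity on simplices of dimension at most $L$. This gives all three conditions.

Conversely, assume the conditions. We show by induction on $\ell\le L$ that each $\tau\in K_{\le L}$ has the same color $c^{(\ell)}_\tau$ in both complexes. This is clear for $\ell=0$. For $\ell\ge1$, the first two entries of $c^{(\ell)}_\tau$ agree by induction. If $\dim\tau<L$, so does the third, since the cofaces of $\tau$ lie in the common skeleton. If $\dim\tau=L$, then by (F2) the third entry equals the third entry of $s^{(\ell)}_\tau$, which agrees by condition 2.

On simplices of dimension greater than $L$, we have $c^{(L)}=s^{(L)}$. Colors record dimension, so these multisets agree by condition 3. ∎

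### Proof of Corollary 1

If $gK=K'$ and $g\tau=\tau$, then $\tau$ belongs to both complexes or to neither. Since $\Phi$ is intrinsic, $g$ preserves anonymous colors. All three conditions of Lemma 1 follow. For the last statement, a set of at most $m-1$ vertices is fixed pointwise by some $g_i$. ∎

### Proof of Lemma 2

Let $n_j(\tau)$ count the simplices that contain $\tau$ and have $j$ more vertices. Then $n_0=1$, and double counting gives

$$
j\,n_j(\tau)=\sum_{\rho\in\mathrm{coface}(\tau)}n_{j-1}(\rho).
$$

By induction, $s^{(j)}_\tau$ determines $n_j(\tau)$. Now let $\dim\tau=L$. Since $D-L\le L$, the color $s^{(L)}_\tau$ determines

$$
\chi(\mathrm{lk}\,\tau)=\sum_{j=1}^{D-L}(-1)^{j-1}n_j(\tau).
$$

If $\tau\in\partial K$, the link is a ball and this number is $1$. Otherwise the link is a sphere and the number is $0$ or $2$. By Lemma 1, the two boundaries have the same $L$-simplices. Each boundary is empty or pure of dimension $D-1\ge L$, so their $L$-skeleta agree. ∎

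### Proof of Lemma 3

*Part 1.* Suppose $\sigma\ne\sigma'$. Subtract the two barycentric representations of a common relative interior point. This gives a nonzero affine dependence whose positive entries lie in $\sigma$ and whose negative entries lie in $\sigma'$.

Choose such a dependence with minimal support. The support has at most $D+2$ points. Otherwise it would carry a second, linearly independent dependence, and adding a suitable multiple would cancel an entry without reversing any sign.

The positive and negative supports $Z_+\subseteq\sigma$ and $Z_-\subseteq\sigma'$ are disjoint, and their convex hulls meet. One of them has at most $\lfloor D/2\rfloor+1$ points and so belongs to both complexes. One complex therefore contains both $Z_+$ and $Z_-$, which contradicts its being embedded.

*Part 2.* The relative interiors of the maximal simplices of a complex are open in its support, and their union is dense. So the relative interior of a maximal $\sigma\in K$ meets that of some maximal $\sigma'\in K'$. Near a common point, both coincide with the support, so they have the same affine hull. Part 1 gives $\sigma=\sigma'$. Thus $K\subseteq K'$, and the reverse inclusion is symmetric. ∎

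### Proof of Theorem 4

We use the following standard observation.

**(F4)** *For a complex in $\mathbb R^d$, the $(d-1)$-simplices with an odd number of cofaces determine the union of the $d$-simplices.*

Indeed, a generic ray from a generic point $p$ crosses the boundary of a $d$-simplex an odd number of times exactly when the simplex contains $p$. Summing over all $d$-simplices, $p$ is covered exactly when the ray crosses an odd number of the stated $(d-1)$-simplices.

In each row, let $K,K'$ be equivalent after the stated number $L$ of rounds. By Theorem 2(1), they have the same $L$-skeleton, also for the boundary-only test. This settles all cases with $L\ge D$.

*Row (a).* It remains to treat $D=d$ and $L=d-1\ge1$. By Lemma 1, each $(d-1)$-simplex has equally many cofaces in $K$ and $K'$. The common skeleton and (F4) give $|K|=|K'|$. Since $d-1\ge\lfloor d/2\rfloor$, Lemma 3(2) gives $K=K'$.

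*Row (b).* Here $L=\lceil D/2\rceil=\lfloor(D-1)/2\rfloor+1$. By Lemma 2, the closed $(D-1)$-manifolds $\partial K$ and $\partial K'$ have the same $L$-skeleton. They are equal by Theorem 1. Now (F4) gives $|K|=|K'|$, and Lemma 3(2) applies.

*Row (c).* This is Theorem 1.

*Row (d).* Let $|K|$ be a convex $D$-polytope and let $K'$ be arbitrary. The vertex sets agree, so $|K'|\subseteq|K|$. The relative interior of any $\sigma'\in K'$ therefore meets that of some $\sigma\in K$. Lemma 3(1) gives $K'\subseteq K$. Equivalent complexes have equally many simplices, so $K'=K$.

*Row (e).* Let $L=\lfloor D/2\rfloor+1<D$. Cone off the boundaries of $K$ and $K'$ with one new abstract vertex. By Lemma 2, the resulting complexes have the same $L$-skeleton. The two links of any original vertex are $(D-1)$-spheres with the same $(L-1)$-skeleton. Since $L-1=\lceil(D-1)/2\rceil$, they are equal by Theorem 1. Hence $K=K'$. ∎

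### Proof of Theorem 5

**Part 1: alternate facets.** Let $m=\min\{D+1,d\}$. For $\varepsilon\in\{\pm1\}^m$, put $F_\varepsilon=\{\varepsilon_1e_1,\dots,\varepsilon_me_m\}$. These are the facets of the cross-polytope in $\mathbb R^m$. Call $\varepsilon$ *even* if $\prod_i\varepsilon_i=1$, and *odd* otherwise.

Let $K$ be generated by the even facets and $K'$ by the odd ones. They have dimension $m-1\le D$ and different supports. The $m$ coordinate reflections satisfy Corollary 1, so $K\equiv_{m-2}K'$.

**Part 2: moving a cavity.** Let $T$ be the second barycentric subdivision of a regular $D$-simplex. Choose a $D$-simplex $F\in T$ containing the center. It is disjoint from $\partial T$. Let $g$ be a reflection symmetry of the regular simplex. Its mirror is covered by $(D-1)$-simplices of $T$, so $F'=gF\ne F$.

Put $K=T\setminus\{F\}$ and $K'=T\setminus\{F'\}$, keeping all proper faces. A PL sphere with one facet removed is a PL ball [18, Chapter 3]. Applied to links, this shows that $K$ and $K'$ are domains. Their supports differ.

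The two complexes have the same $(D-1)$-skeleton. If $2L<D$, conditions 1 and 2 of Lemma 1 hold by (F3), and condition 3 holds because $gK=K'$. Thus $K\equiv_LK'$.

In the boundary-only test, a color depends only on the simplex and its faces, so common simplices have equal colors. After $D-1$ rounds, $F$ and $F'$ also have equal colors, by (F2) and congruence.

If $\Phi$ is constant, both equivalences survive a small displacement of a vertex in $F\setminus F'$. A suitable displacement changes the volume of $F$ and leaves $F'$ unchanged. The domains then have different volumes.

**Part 3: removing corners.** Put $n=D+1$ and $q=\lceil n/2\rceil\ge2$. Choose affinely independent points $w_1,\dots,w_q\in\mathbb R^{q-1}$ with sum zero, and set

$$
v_i(t)=(te_i,w_i)\in\mathbb R^q\times\mathbb R^{q-1}.
$$

Let $P_i$ be the path through $v_i(-2),v_i(-1),v_i(1),v_i(2)$. It has one *middle* edge and two *end* edges. The $2q$ endpoints $v_i(\pm2)$ are affinely independent. Hence the join $P=P_1*\dots*P_q$ subdivides a $(2q-1)$-simplex.

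If $n=2q-1$, let $J=P$. If $n=2q$, let $J$ be the suspension of $P$ with poles $p^\pm=\pm e_n$ on a new coordinate axis. In both cases $J$ is an $n$-ball in $\mathbb R^n$ with $2D+4$ vertices. It has $m=\lceil D/2\rceil+1$ join factors, counting the pair of poles as one.

A facet of $J$ consists of an edge from each path, together with one pole if there are poles. Call it a *corner* if all its chosen edges are end edges. The signs of these edges and of the pole index the corners by $\{\pm1\}^m$. Let $B^+$ be generated by the non-corners and the even corners, and $B^-$ by the non-corners and the odd corners.

*Both complexes are balls.* Order the facets of $B^\pm$ by increasing number of end edges. Among ties, put those containing $p^+$ first. For a facet $F$, let $R(F)$ consist of its vertices of the form $v_i(\pm2)$, together with $p^-$ if $F$ is a non-corner containing $p^-$. We claim that a face of $F$ lies in an earlier facet exactly when it does not contain $R(F)$.

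- Suppose the face omits a vertex $v_i(\pm2)\in R(F)$. Replacing that end edge by the middle edge gives an earlier non-corner containing the face.
- Suppose it omits $p^-\in R(F)$. Replacing $p^-$ by $p^+$ gives an earlier non-corner containing the face.
- Any other facet $F'\supseteq R(F)$ of $B^\pm$ has all the end edges of $F$. If it has more, it comes later. Otherwise it differs from $F$ only in the pole. Then $F$ is a non-corner, since corners with opposite parity do not both occur. As $F'\supseteq R(F)$, the pole of $F$ must be $p^+$, and again $F'$ comes later.

This proves the claim. The set $R(F)$ is empty only for the first facet, and it is never all of $F$. Each later facet is therefore attached along a nonempty proper union of its $(n-1)$-faces, which is an $(n-1)$-ball. This ball lies in the boundary of the preceding union, because an $(n-1)$-simplex of $J$ has at most two cofaces. By induction, $B^\pm$ is a PL ball [18, Chapter 3].

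*The boundaries are equivalent.* Let $K=\partial B^+$ and $K'=\partial B^-$. These are $D$-spheres. They contain all vertices of $J$, since each vertex lies on $\partial J$ and in a non-corner. We have $|B^+|\ne|B^-|$, so $K\ne K'$ by (F4). Distinct subcomplexes of $J$ have distinct supports.

For each of the $m$ join factors, a coordinate reflection reverses that factor and fixes all other vertices. It preserves the set of non-corners and changes the parity of every corner. Hence it maps $K$ to $K'$. Corollary 1 gives $K\equiv_{m-2}K'$, and $m-2=\lceil D/2\rceil-1$.

**Part 4: one flip per orthant.** First let $D=2k$. Choose the vertices $(t_i,w_i)\in\mathbb R\times\mathbb R^{k-1}$, for $0\le i\le k$, of a $k$-simplex with barycenter zero and all $|t_i|<1$. In $\mathbb R^{k+1}\times\mathbb R^{k-1}$, with coordinates $(y,w)$, put

$$
a_i=(e_i,0),\qquad b_i=\big((1+t_i)e_i,\ w_i\big).
$$

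Consider an affine dependence with coefficients $\alpha_i$ on $a_i$ and $\beta_i$ on $b_i$. The $y$-coordinates give $\alpha_i=-(1+t_i)\beta_i$. The remaining equations become $\sum_i\beta_i(t_i,w_i)=0$, so all $\beta_i$ are equal.

The dependence is thus unique up to scale, with opposite signs on $A=\{a_i\}$ and $B=\{b_i\}$. So $A\cup B$ is a circuit spanning $\mathbb R^{2k}$. Its convex hull has two triangulations [7, Section 2.4]: the facets of one omit a point of $A$, and those of the other omit a point of $B$. They have the same boundary complex, whose facets omit one point of each set.

Let $Q$ be the convex hull of $A\cup B$ and the projections of these points to $\{y=0\}$. Add the projections one at a time. Skip a point if it lies in the current hull, and otherwise cone it to the boundary simplices visible from it. The added simplices depend only on the current boundary complex. We obtain distinct triangulations $T^{+1},T^{-1}$ of $Q$ with the same boundary complex.

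Let $G$ be the group of sign changes of $y$, and define

$$
K=\bigcup_{g\in G}g\,T^{\det g},\qquad K'=\bigcup_{g\in G}g\,T^{-\det g}.
$$

Since $Q\subseteq\{y\ge0\}$, two copies of $Q$ meet in a common face, on which the coordinates with differing signs vanish. The triangulations agree there. Hence $K$ and $K'$ are distinct triangulations of

$$
X=\{(y,w):(|y_0|,\dots,|y_k|,w)\in Q\}.
$$

The polytope $Q$ is closed under decreasing any $y_i$ toward zero: in a convex combination, shift weight from $a_i$ and $b_i$ to their projections. By the triangle inequality, $X$ is therefore convex.

Each of the $k+1$ coordinate reflections maps $K$ to $K'$, and each vertex has at most one nonzero $y$-coordinate. Corollary 1 gives $K\equiv_{k-1}K'$. For $D=2k+1$, cone both triangulations to a point on a new coordinate axis and use the same reflections. ∎

### Proof of Theorem 6

*Part 1.* By Theorems 4 and 2(3), some depth-$L^*$ network with sum pooling is injective on the family. An MLP interpolates the finitely many required outputs. For $L<L^*$, take the pair from Theorem 5. Its supports differ, so by Theorem 3 its ECTs differ at some $(\nu,t)$. By Theorem 2(2), every depth-$L$ network gives both complexes the same output.

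*Part 2.* The first statement follows from Theorem 3, Lemma 1, and Lemma 3(2). Sharpness is Theorem 5(4). ∎

### Proof of Proposition 1

*Part 1.* Let $L=\lceil D/2\rceil\ge1$. The colors determine the $L$-skeleton. The color of an $L$-simplex $\tau$ also contains the initial color of every $\sigma\supseteq\tau$, because $\dim\sigma-L\le L$.

Such a $\sigma$ is determined by $\tau$ and its translation class. Indeed, suppose that $\sigma$ and $\sigma+u$ both contain an edge $\{a,b\}$ of $\tau$. Then $(a,b)$ and $(a-u,b-u)$ are ordered pairs of vertices of $\sigma$ with the same nonzero difference. Affine independence forces $u=0$. The colors therefore determine the complex.

For the lower bound, take the boundaries of two disjoint translates of a $D$-simplex. Fill the first to obtain $K$, and the second to obtain $K'$. If $2L<D$, conditions 1 and 2 of Lemma 1 hold by (F3). Exchanging the components by translations gives condition 3.

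*Part 2.* Write $b_\sigma$ for the barycenter. Each vertex $v$ of a $k$-simplex $\sigma$, with $k\ge1$, satisfies

$$
v=(k+1)b_\sigma-k\,b_{\sigma\setminus\{v\}}.
$$

Hence $c^{(1)}_\sigma$ determines $\sigma$. Zero rounds do not separate the two complexes that consist of the vertices of a square and one of its diagonals. ∎

### Proof of Proposition 2

*Tori.* We use the centrally symmetric 8-vertex torus (see [14]). Label the vertices of the 4-dimensional cross-polytope by $\mathbb Z_8$, with $i$ and $i+4$ antipodal. Let $K$ have the triangles

$$
\{i,i+1,i+3\},\qquad\{i,i+2,i+3\}\qquad(i\in\mathbb Z_8).
$$

It contains all 24 edges of the cross-polytope, and the link of $0$ is the cycle $1,3,2,7,5,6$. Let $K'$ be its image under the exchange of $0$ and $4$. The graphs agree, but $\{2,3,4\}\in K'\setminus K$. A Schlegel diagram [9] embeds both tori in $\mathbb R^3$ with the same vertex positions.

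In both complexes, every vertex has six cofaces and every edge has two. Anonymous colors thus depend only on dimension, and Lemma 1 gives $K\equiv_1K'$.

*Four-manifolds.* Casella and Kühnel [4] constructed a closed combinatorial 4-manifold $K$ on 16 vertices whose automorphism group is $G=\mathrm{AGL}(1,16)$, acting 2-transitively; see also [19, Section 2]. Identify the vertices with $\mathbb F_{16}$. The map $\varphi(x)=x^4$ fixes $0$ and $1$ but is not the identity. So $\varphi\notin G$, and $K'=\varphi K\ne K$.

We claim that $\varphi$ preserves every $G$-orbit of sets of size at most three. For sizes one and two, there is only one orbit. The stabilizer of a triple acts faithfully on it. It contains no involution, since the involutions of $G$ are translations and have no fixed points. Its order is therefore one or three.

Every triple is equivalent to some $\{0,1,\lambda\}$. The affine map with $0\mapsto1\mapsto\lambda$ sends $\lambda$ to $1+\lambda+\lambda^2$. So the stabilizer has order three exactly when this expression vanishes. The two roots are exchanged by $x\mapsto x+1$. The 560 triples thus form one orbit of size 80 and two of size 240. Squaring normalizes $G$, so it permutes these orbits and preserves their sizes. Its square $\varphi$ fixes each of them, which proves the claim.

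Given $\tau$ of size at most three, choose $g\in G$ with $g\tau=\varphi^{-1}\tau$. Then $\varphi g$ maps $K$ to $K'$ and $\tau$ to itself. Place the vertices at those of a regular simplex, so that all permutations are isometries. Corollary 1 gives $K\equiv_2K'$. Since $\Phi$ is constant, we may move the vertices to general position in $\mathbb R^9$, where every 4-dimensional complex is embedded. ∎

### Proof of Proposition 3

Use the facets $F_\varepsilon$ of the cross-polytope in $\mathbb R^{D+1}$. For each odd $\varepsilon$, add an apex $z_\varepsilon=\lambda\varepsilon$, where $\lambda$ is slightly larger than $1/(D+1)$. Call $z_\varepsilon*\partial F_\varepsilon$ a *cap*. Let $K$ be generated by the caps and the even facets, and $K'$ by the caps and the odd facets.

The complex $K$ bounds the convex polytope obtained by attaching low pyramids to the odd facets. The complex $K'$ is the union of the boundaries of these pyramids. In $K'$, the link of a $(D-2)$-face of the cross-polytope consists of two disjoint 3-cycles. So $K'$ is not a manifold.

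Define the *type* of a simplex by its dimension and by whether it contains an apex. Simplices of one type are congruent. We claim that the numbers of boundary faces and cofaces of each type depend only on the type of the simplex, and are the same in $K$ and $K'$.

This is clear for boundary faces, for $D$-simplices, and for cofaces of simplices that contain an apex. A $j$-simplex without an apex, with $j<D$, has $2^{D-j-1}$ cofaces with an apex. It has $2(D-j)$ other cofaces if $j<D-1$, and exactly one if $j=D-1$. This proves the claim.

By induction, anonymous colors depend only on the type. The two complexes have the same $(D-1)$-skeleton and equally many simplices of each type. Lemma 1 gives $K\equiv_{D-1}K'$. ∎
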